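# Near-Optimal Online Reciprocal Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reciprocal recommendation, where $n$ users on each of two sides log in over $T$ rounds, and a match is uncovered only after two users have each been shown the other. When the preference matrices are clusterable and logins are uniform, it was known how to uncover a constant fraction of the matches available to an omniscient matchmaker. We determine the minimax regret up to logarithmic factors. Suppose that changing $\Delta$ entries leaves each matrix with at most $C$ distinct columns, and that logins follow an arbitrary unknown distribution. Then, for $n\lesssim T\le n^2/2$, the minimax regret is $\widetilde\Theta(\min\{T,\ Cn+\Delta+\sqrt{nT}\})$. Our algorithm runs in polynomial time, needs neither $C$ nor $\Delta$, accepts graded feedback, and assumes nothing further about the graph of matches. It builds on the levels and item pools that Pasteris et al. introduced for one-sided recommendation. A variant asymptotically maximizes the area under the curve of matches against time.

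**Keywords:** Online learning, reciprocal recommendation, clustering, bipartite matching.

## 1 Introduction

On a dating or hiring platform, a recommendation succeeds only if the interest is mutual. The platform must predict the preferences of two people and spend the attention of both. A user who logs in ten times can take part in at most ten matches, however many others like her.

Vitale, Parotsidis and Gentile (2018) introduced a sequential model of this task. Users log in one after another, and each login is used to show one profile and collect one answer. They proved that structural assumptions are needed, and assumed that users can be clustered by the feedback they *receive*. Their algorithm SMILE uncovers a constant fraction of what an omniscient matchmaker does, provided that logins are uniform, feedback is binary, and the horizon and the number of matches are large enough. The optimal rate was left undetermined. They also proposed three extensions: noisy preferences, non-binary feedback, and the area under the curve of matches against time.

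Two obstacles stand between a constant fraction and an optimal guarantee. The first is statistical. Classifying each column of a preference matrix from $S$ random rows costs $nS$ logins and can leave about $n^2/S$ wrong entries, for a total of order at least $n^{3/2}$. To do better we must question the few users on whom two clusters differ, yet we do not choose who logs in. The second obstacle is that attention must be allocated before all preferences, or even the login rates, are known.

Our starting point is the ORCA algorithm of Pasteris et al. (2024) for one-sided recommendation. ORCA keeps a growing list of *levels*. Each level has a representative item, on which users are tested, and a pool of items, which starts full and shrinks with contrary feedback. Random probes create new levels. Each level is charged a constant amount per user and per item, whatever the order of the logins. We use this scheme to overcome the first obstacle, in a form that also removes the second.

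**Our contributions.** In Section 3 we turn the levels into an onboarding procedure, which each user leaves with an estimate of her entire row of preferences. On every login sequence, the logins it consumes and the entries it gets wrong total $\widetilde O(Cn+\Delta)$. The linear dependence on the perturbation $\Delta$ comes from a new rule for the pools, in which levels place double-or-nothing bets at geometrically spaced rates.

In Section 4 we give a matchmaker that loses only $\widetilde O(Cn+\Delta)+O(\sqrt{n\,\mathrm{OPT}})$ against the hindsight optimum $\mathrm{OPT}$, and we prove that each of the three terms is necessary. The fraction of $\mathrm{OPT}$ it collects tends to one once $\mathrm{OPT}$ exceeds $Cn+\Delta$ by a polylogarithmic factor. Section 5 obtains the same conclusion for the area under the curve.

**Discussion and related work.** To our knowledge, SMILE has the best previous guarantee in this model. It also uses cluster representatives, but compares columns with them on sampled rows. We replace its constant factor by an additive loss, and we allow unknown non-uniform login rates and graded feedback.

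ORCA alone does not solve the reciprocal problem. It finds *some* liked item for the current user, whereas a matchmaker must know which partners are available to whom. Moreover, its robust version pays order $n$ for each bad user or item, and a single perturbed entry can make a user bad.

In pair matching (Giraud et al., 2019) the learner chooses both members of each pair. In blocked collaborative bandits (Pal et al., 2023) the items are passive. Neither model requires the two sides to arrive and answer separately. Appendix A credits the other techniques we use.

## 2 Preliminaries, Learning Goals, and Summary of Results

There are two sets of users, $B$ and $G$, each of size $n\ge2$. As in Vitale et al. (2018), we call them boys and girls. Two unknown $n\times n$ matrices over a finite alphabet hold the grades $\sigma(b,g)$ and $\sigma(g,b)$. In each matrix, rows correspond to the users who give the grades. A pair $e=\{b,g\}$ has value $w_e=f(\sigma(b,g),\sigma(g,b))\in[0,1]$, where $f$ is known. In the original binary model, $w_e=1$ if the liking is mutual and $w_e=0$ otherwise.

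**The protocol.** The horizon $T$ is known. In each round:

1. A boy logs in, is shown a girl chosen by the learner, and reveals his grade for her.
2. A girl logs in, is shown a boy chosen by the learner, and reveals her grade for him.

A pair is *uncovered* once each member has been shown to the other. Let $M_t$ be the total value uncovered by the end of round $t$. Let $N_u(x)$ count the logins of user $u$ in rounds at most $x$, and write $N_u=N_u(T)$. A matchmaker who knew all grades and all logins in advance would obtain
$$\mathrm{OPT}=\max\{w(H): H\subseteq B\times G,\ \deg_H(u)\le N_u\text{ for all }u\}\le T .$$
The *regret* is $\mathrm{OPT}-M_T$. We use throughout the fact that bipartite degree-constrained matching polytopes with integer capacities are integral.

**Clusterability.** Let $\Delta(C)$ be the least number of entries that must be changed so that each matrix has at most $C$ distinct columns. If the columns of each matrix are covered by $C$ Hamming balls of radius $\rho$, as in Vitale et al. (2018), then $\Delta(C)\le2\rho n$. Our bounds hold for all matrices and depend on
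$$\Gamma=\min_{C\ge1}\{Cn\log^2 n+\Delta(C)\log n\}.$$

**Logins.** The login sequence does not depend on the learner's actions. We say that logins are *i.i.d.* if every round independently draws a boy and a girl from two fixed distributions. We then write $\lambda_u$ for the probability of drawing $u$.

For an arbitrary sequence, let $\kappa=\lfloor\log_2T\rfloor+1$ and define
$$\mu_{u,k}=2^{-k}N_u,\qquad \varepsilon_{u,k}=N_u(2^{-k}T)-\mu_{u,k},$$
$$X_k=\sum_{u:N_u>0}\frac{\varepsilon_{u,k}^2}{\mu_{u,k}},\qquad \Xi=\sum_{k=1}^{\kappa}2^{-k/2}X_k .$$
The *burstiness* $\Xi$ measures how unevenly each user's logins are spread over time. For i.i.d. logins, $\mathbb E\,\Xi\le10n$.

Our main bound on the expected regret is $O\big(\Gamma+\sqrt{(n+\Xi)\,\mathrm{OPT}}\big)$.

Some dependence on the login sequence is unavoidable. Let all pairs match, except those involving one dummy user on each side, and let $T=2m^2$ with $m\le(n-1)/2$. In the first half, $m$ boys log in $m$ times each, together with the dummy girl. In the second half, $m$ random non-dummy girls do the same, together with the dummy boy. Then $\mathrm{OPT}=m^2$. A girl shown in the first half logs in later with probability at most $1/2$, so the expected regret is at least $T/4$.

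## 3 The One-Sided Problem

In this section we learn a single $n\times n$ matrix $L$. We call its rows users and its columns items.

### 3.1 The Onboarding Algorithm CLIMB

Let $J=\lceil\log_2n\rceil+1$ and $\psi=nJ$. Each level $\ell$ has a representative item $r_\ell$. For every item $g$ and every *scale* $j\in\{0,\dots,J-1\}$, the level also holds a *stake* $s_{g,\ell,j}\ge0$. The items with positive stake form the pool of level $\ell$ at scale $j$.

A user first grades the representatives and then goes through the items. For each item, the levels vote on her grade. Most votes are settled without showing her anything.

> **Algorithm 1: CLIMB.** Initially there are no levels and no user is ready. When a user $i$ who is not ready logs in, repeat the following until the login is spent.
>
> 1. If $i$ has not graded some representative, show it to her. The login is spent.
> 2. Otherwise, if all entries of row $i$ are recorded, declare $i$ *ready*. The login is spent.
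> 3. Otherwise, let $g$ be the first item whose entry in row $i$ is unrecorded. If $g$ is a representative, record $L_{i,g}$. If not, hold a *vote*:
>    - (a) Draw $(\ell,j)$ with probability proportional to $2^{-j}s_{g,\ell,j}$, and record $\hat y=L_{i,r_\ell}$. If no stake on $g$ is positive, let $\hat y$ be a fixed default grade.
>    - (b) For every $(\ell,j)$, toss a coin with heads probability $2^{-j}$. Call $(\ell,j)$ a *challenger* if its coin shows heads, $s_{g,\ell,j}>0$, and $L_{i,r_\ell}\ne\hat y$. Independently, *audit* the vote with probability $1/\psi$.
>    - (c) If there is a challenger or an audit, show $g$ to $i$. The login is spent. Double the stake on $g$ of each challenger with $L_{i,r_\ell}=L_{i,g}$, and set the stake on $g$ of every other challenger to zero.
>    - (d) If the vote was audited and $\hat y\ne L_{i,g}$, create a level with representative $g$ and all stakes equal to one.

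At scale $0$, one lost challenge evicts an item, much as one dislike does in ORCA. A perturbed entry can therefore evict an item from the correct pool. A coarser scale challenges rarely enough to miss the perturbed entries, but takes longer to correct a bad prediction. The weights $2^{-j}$ in step (a) let all scales run together, so the amount of perturbation need not be known.

### 3.2 Analysis

Let $Q$ be the number of logins spent by CLIMB, and let $W$ be the number of wrongly recorded entries.

**Theorem 1.** *Suppose that $L$ differs in $\Delta$ entries from a matrix with at most $C$ distinct columns. On every login sequence,*
$$\mathbb E[Q+W]=O(Cn\log^2n+\Delta\log n).$$

*Proof sketch* (full proof in Appendix B.1). A level costs at most $n$ tests and $nJ$ evictions. One level is created per $\psi=nJ$ wrong votes on average, so $\mathbb EQ=O(\mathbb EW+n)$.

To bound $W$, group the items by cluster and by the order of magnitude of their perturbation. A group suffers at most $\psi$ wrong votes in expectation before one of its members $r$ becomes a representative. Let $g$ be another member, at distance $D$ from $r$. The stake of $r$ on $g$ is likely to survive at a scale $2^j\approx 1+D$, and it doubles about once per $2^j$ wrong votes. The total stake on $g$, apart from new levels, is a supermartingale, so only $O(\log n)$ doublings can occur. ∎

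## 4 The Reciprocal Problem

### 4.1 The Matchmaking Algorithm DUET

A user who logs in rarely may take most of the horizon to become ready, so the matchmaker cannot wait for everyone. However, *every* login of an unready user counts towards $Q$. Theorem 1 therefore bounds the attention that is lost by planning without these users.

For $k=\kappa,\kappa-1,\dots,1$, let *phase $k$* consist of the rounds in $(2^{-k}T,\,2^{1-k}T]$. Each phase computes a plan for the whole horizon and carries out a random $2^{-k}$ fraction of it.

> **Algorithm 2: DUET.** Give each pair an independent *ticket*, equal to $k$ with probability $2^{-k}$ for $k\ge1$. Run one copy of CLIMB on each matrix, and pass it all logins of its unready users.
>
> At the start of phase $k$:
>
> 1. Let $R_k$ be the set of ready users. Compute values $\hat w_e$ for the pairs within $R_k$ from the recorded grades.
> 2. Find a set $H_k$ of pairs within $R_k$ that maximizes $\hat w(H_k)$ subject to $\deg_{H_k}(u)\le2^kN_u(2^{-k}T)$ for all $u$.
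> 3. Let $F_k$ be the set of pairs in $H_k$ whose ticket is $k$.
>
> During the phase, show each $u\in R_k$ her partners in $F_k$, in order of decreasing $\hat w$. Use any remaining login of a ready user arbitrarily.

The tickets keep the sets $F_k$ disjoint even when the plans $H_k$ overlap. DUET solves $O(\log T)$ bipartite matching problems and runs in polynomial time.

### 4.2 Analysis

**Theorem 2.** *For all preference matrices and every login sequence, DUET satisfies*
$$\mathrm{OPT}-\mathbb EM_T=O\Big(\Gamma+\sqrt{(n+\Xi)\,\mathrm{OPT}}\Big).$$
*For i.i.d. logins from any distributions,*
$$\mathbb E[\mathrm{OPT}-M_T]=O\Big(\Gamma+\sqrt{n\,\mathbb E\,\mathrm{OPT}}\Big)=O\big(\Gamma+\sqrt{nT}\big).$$

*Proof sketch* (full proof in Appendix B.2). Leaving user $u$ out of phase $k$ costs at most $2^{-k}N_u$, which is roughly her number of logins so far. These costs grow geometrically until she is ready, so they total about $2Q$. Wrong entries cost $O(W)$. The remaining losses come from misestimated capacities and unfinished lists, and both are controlled by second moments. ∎

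The next result shows that the i.i.d. bound is optimal up to the logarithms in $\Gamma$.

**Theorem 3.** *There are absolute constants $c,c_0>0$ with the following property. Let $C\ge2$, $\Delta\ge0$ and $c_0n\le T\le n^2/2$. For every algorithm there is a binary instance with i.i.d. logins and $\Delta(C)\le\Delta$ on which*
$$\mathbb E[\mathrm{OPT}-M_T]\ge c\min\{T,\ Cn+\Delta+\sqrt{nT}\}.$$

The proof is in Appendix B.3. On the instances that give the terms $Cn$ and $\Delta$, every algorithm collects at most half of the optimum on average. The term $\sqrt{nT}$ is the price of not knowing future logins, and it persists even if all preferences are known.

## 5 The Area Under the Curve

We now reward early matches through the objective $A=\frac1T\sum_{t\le T}M_t$, under i.i.d. logins. Let $A^*$ be the expectation of the largest value of $A$ attainable with advance knowledge of all grades and logins.

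### 5.1 The Matchmaking Algorithm DUET\*

Given $\eta\in(0,1/10]$, DUET\* runs the two copies of CLIMB for $t_0=\lceil\eta T\rceil$ rounds. Let $R$ be the set of users who are then ready, and let $\hat\lambda_u=N_u(t_0)/t_0$. Over the pairs within $R$, it solves
$$\max\ \frac1T\sum_{t\le T}\sum_e\hat w_ex_e(t)\quad\text{s.t.}\quad 0\le x_e(1)\le\dots\le x_e(T)\le1,\quad\sum_{e\ni u}x_e(t)\le\hat\lambda_ut\ \ \text{for all }u,t. \tag{1}$$
From the solution $\hat x$ it draws independent deadlines $\theta_e\in\{1,\dots,T,\infty\}$ with $\Pr(\theta_e\le t)=\hat x_e(t)$. Each user in $R$ is then shown her partners in order of deadline.

### 5.2 Analysis

**Theorem 4.** *For i.i.d. logins, DUET\* satisfies*
$$\mathbb EA\ge(1-10\eta)A^*-O(\Gamma/\eta+n/\eta^2).$$

The proof is in Appendix B.4. If $A^*/\Gamma\to\infty$, then letting $\eta$ tend to zero slowly enough gives $\mathbb EA/A^*\to1$.

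## 6 Conclusions and Limitations

Up to logarithms, learning clusterable reciprocal preferences costs an additive $Cn+\Delta$ matches, and not knowing future logins costs $\sqrt{nT}$. One efficient algorithm attains both rates.

Several limitations remain. The horizon must be known. Theorem 3 uses non-uniform logins, and we do not claim that the bound is tight for uniform ones. The lower-order terms of Theorem 4 may not be optimal. When $\mathrm{OPT}$ is below $\Gamma$ our additive bound is vacuous, although a multiplicative guarantee may still hold at very long horizons. Finally, our benchmark knows the perturbed entries. Noise at a constant rate would call for a weaker benchmark, which we have not studied.

## Appendix A. Further Related Work

Reconstructing preference vectors from a few probes per user was studied by Alon et al. (2006) and, under asynchronous schedules, by Awerbuch et al. (2007). Those works exploit similar rows, whereas the reciprocal model assumes similar columns.

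Creating a level only with small probability is taken from the robust version of ORCA. It also resembles Meyerson's (2001) rule for opening facilities. The supermartingale behind our stakes is a sampled form of the potential used for sleeping experts and for experts with individual learning rates (Blum and Mansour, 2007; Gaillard et al., 2014). Requesting labels at random is standard in label-efficient prediction (Cesa-Bianchi et al., 2005). Re-solving an allocation problem at geometrically spaced times follows Agrawal et al. (2014).

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Call a vote *wrong* if $\hat y\ne L_{i,g}$, so that $W$ is the number of wrong votes. Let $\Lambda\le n$ be the number of levels.

**Logins.** Each wrong vote creates a level with probability $1/\psi$, so $\mathbb E\Lambda=\mathbb EW/\psi$ at the end of the run. Step 1 spends at most $n\Lambda$ logins, and step 2 at most $n$. The expected number of audits is at most $n^2/\psi\le n$. A vote with a challenger is either wrong or sets a positive stake to zero, and the latter happens at most $nJ\Lambda$ times. Hence
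$$\mathbb EQ\le n(1+J)\,\mathbb E\Lambda+\mathbb EW+2n\le3\,\mathbb EW+2n. \tag{2}$$

**Stakes.** Fix an item $g$. Let $S=\sum_{\ell,j}s_{g,\ell,j}+J(n-\Lambda)$, where $\Lambda$ is the current number of levels. Then $S$ is nonnegative, starts at $nJ$, and is unchanged by the creation of a level.

Consider a vote on $(i,g)$. Let $a=\sum_{\ell,j}2^{-j}s_{g,\ell,j}$, and let $a_+$ be the part of this sum coming from levels with $L_{i,r_\ell}=L_{i,g}$. If $a=0$, no existing stake changes. Otherwise there are two cases.

- With probability $a_+/a$ the vote is right. The expected change in $S$ is then $-(a-a_+)$.
- With probability $(a-a_+)/a$ the vote is wrong. The expected change is then at most $a_+$.

So $S$ is a supermartingale. Since $J\le n$, the maximal inequality gives
$$\Pr(\text{some stake on $g$ ever exceeds }n^3)\le1/n. \tag{3}$$

**Groups.** Let $L^*$ be the matrix with at most $C$ distinct columns. Let $\delta_g$ be the number of entries in column $g$ where $L$ and $L^*$ differ. Put two items in the same group if they have the same column in $L^*$ and the same value of $\lfloor\log_2(1+\delta_g)\rfloor$. There are at most $CJ$ groups.

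Count the wrong votes on the items of a group up to and including the first audited one. Their expected number is at most $\psi$. Over all groups, these votes contribute at most $CJ\psi=CnJ^2$ to $\mathbb EW$.

**Later votes.** Fix $g$. Suppose that its group acquires a first representative $r=r_\ell\ne g$, since otherwise there are no later votes on $g$. Let $D$ be the number of rows where columns $g$ and $r$ of $L$ differ. Then
$$1+D\le1+\delta_g+\delta_r\le3(1+\delta_g).$$
At most $D$ later wrong votes on $g$ occur in these rows. Call every other later wrong vote on $g$ an *opportunity*, and let $Z\le n$ be their number. At an opportunity, $L_{i,r}=L_{i,g}\ne\hat y$. Thus, if the stake $s_{g,\ell,j}$ is positive, it doubles whenever its coin shows heads.

Regard the coins of step (b) as drawn in advance, one for each $(i,g,\ell,j)$. When level $\ell$ is created, none of its coins has been used. Call scale $j$ *spoiled* if the coin $(i,g,\ell,j)$ shows heads for at least one of the $D$ rows. The stake of an unspoiled scale is never set to zero.

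Let $j^*$ be the smallest unspoiled scale, with $j^*=J$ if there is none. Condition on the history at the creation of level $\ell$. Scales are then spoiled independently, scale $j$ with probability at most $D2^{-j}$. For $j\ge2$, the event $j^*\ge j$ requires scales $j-1$ and $j-2$ to be spoiled, so it has probability at most $8D^24^{-j}$. Therefore
$$\mathbb E\,2^{j^*}\le\sum_{j:\,2^j\le4(1+D)}2^j+\sum_{j:\,2^j>4(1+D)}8D^22^{-j}\le12(1+D)\le36(1+\delta_g). \tag{4}$$

Whether a vote is an opportunity is determined before its coins are used. So the scale-$j$ coins at successive opportunities, extended by independent coins if necessary, are i.i.d. with mean $2^{-j}$. By the Chernoff bound, the first $12J2^j$ of them contain at most $3J$ heads with probability at most $e^{-3J}\le n^{-2}$. Take a union bound over the scales and the event in (3). With probability at least $1-2/n$, none of these failures occurs.

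In that case $Z\le12J2^{j^*}$. If $j^*=J$, this holds because $Z\le n$. If $j^*<J$, a larger $Z$ would double the stake at scale $j^*$ more than $3J$ times, taking it above $n^3$. Hence (4) gives $\mathbb EZ\le432J(1+\delta_g)+2$.

Summing over $g$, we obtain $\mathbb EW\le CnJ^2+O(J(n+\Delta))$. Together with (2), this proves the theorem. ∎

### B.2 Proof of Theorem 2

Fix the login sequence. We may assume $\mathrm{OPT}>0$ and ignore users with $N_u=0$. Let $Q$ and $W$ now be totals over both copies of CLIMB, and let $Q_u$ be user $u$'s share of $Q$. Theorem 1 gives $\mathbb E[Q+W]=O(\Gamma)$. Recorded grades never change, so at most $W$ pairs ever have $\hat w_e\ne w_e$.

Let $\eta>0$ be chosen later, and put $\eta_k=\eta2^{k/2}$. We repeatedly use the inequality $x\le\eta_k+x^2/(4\eta_k)$.

**The value of the plans.** Let $H^*$ attain $\mathrm{OPT}$, and let $v_u$ be the total value of its pairs containing $u$. Then $v_u\le N_u$ and $\sum_uv_u=2\,\mathrm{OPT}$. Define
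$$a_{u,k}=\min\Big\{1,\frac{N_u(2^{-k}T)}{\mu_{u,k}}\Big\},\qquad z_{u,k}=2^{-k}v_u(1-a_{u,k}).$$
Since $1-a_{u,k}\le|\varepsilon_{u,k}|/\mu_{u,k}$ and $2^{-k}v_u\le\mu_{u,k}$,
$$\sum_uz_{u,k}\le2\eta_k2^{-k}\,\mathrm{OPT}+\frac{X_k}{4\eta_k}. \tag{5}$$

Give mass $a_{b,k}a_{g,k}$ to each pair $\{b,g\}\in H^*$ within $R_k$. This is a feasible fractional solution of the problem defining $H_k$. By integrality, $P_k:=2^{-k}\hat w(H_k)$ satisfies $P_k\ge2^{-k}\mathrm{OPT}-d_k$, where
$$d_k=2^{-k}W+\sum_uz_{u,k}+\sum_{u\notin R_k}2^{-k}v_u .$$

For a user $u$, let $k$ be the smallest index with $u\notin R_k$. All her logins before phase $k$ were spent by CLIMB. Hence
$$\sum_{k':\,u\notin R_{k'}}2^{-k'}v_u\le2\cdot2^{-k}v_u\le2z_{u,k}+2N_u(2^{-k}T)\le2z_{u,k}+2Q_u .$$
Combining this with (5) gives
$$\sum_kd_k\le W+2Q+3\sum_{k,u}z_{u,k}\le W+2Q+O\big(\eta\,\mathrm{OPT}+\Xi/\eta\big). \tag{6}$$

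**Carrying out a plan.** CLIMB uses neither the tickets nor the answers of ready users. We may therefore condition on its entire run, which fixes every $H_k$ and leaves the tickets independent.

Fix $k$ and $u\in R_k$, and write $\mu=\mu_{u,k}$. Let $D$ be the number of pairs of $F_k$ containing $u$, and let $V\le D$ be their total $\hat w$-value. During the phase, $u$ logs in $N'=\mu+\varepsilon_{u,k-1}-\varepsilon_{u,k}$ times. Put $Z=(D-\mu)_++(\mu-N')_+$.

For $D>0$, considering $D\ge\mu$ and $D<\mu$ separately shows that $(1-N'/D)_+\le Z/\max\{D,\mu\}$. The most valuable partners are shown first, so the value left unshown to $u$ is at most
$$V\Big(1-\frac{N'}D\Big)_+\le\frac{VZ}{\max\{D,\mu\}}\le\eta_kV+\frac{Z^2}{4\eta_k\mu}. \tag{7}$$

The variable $D$ is binomial, with mean and variance at most the integer $N=N_u(2^{-k}T)=\mu+\varepsilon_{u,k}$. If $N>2\mu$, then $N\le N^2\le4\varepsilon_{u,k}^2$. So in all cases $\operatorname{Var}D\le2\mu+4\varepsilon_{u,k}^2$. Also,
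$$Z\le|D-\mathbb ED|+2|\varepsilon_{u,k}|+|\varepsilon_{u,k-1}|,$$
which yields $\mathbb EZ^2\le6\mu+24\varepsilon_{u,k}^2+3\varepsilon_{u,k-1}^2$.

Let $Y_k$ be the $\hat w$-value of the pairs of $F_k$ that are uncovered. The expected $\hat w$-value of $F_k$ is $P_k$. Summing (7) over users gives
$$\mathbb EY_k\ge(1-2\eta_k)P_k-\frac{3n+6X_k+2X_{k-1}}{\eta_k}.$$
It follows that
$$\mathbb EY_k\ge(1-2\eta_k)2^{-k}\,\mathrm{OPT}-d_k-\frac{3n+6X_k+2X_{k-1}}{\eta_k}. \tag{8}$$
For $\eta_k\le1/2$ this uses the lower bound on $P_k$. For $\eta_k>1/2$ it holds because $Y_k\ge0$.

**Summation.** The sets $F_k$ are disjoint, so $M_T\ge\sum_kY_k-W$. Also $X_0=0$ and $\sum_{k\le\kappa}2^{-k}\,\mathrm{OPT}\ge\mathrm{OPT}-1$. Sum (8), apply (6), and average over the run of CLIMB:
$$\mathrm{OPT}-\mathbb EM_T\le1+2\,\mathbb E[W+Q]+O\Big(\eta\,\mathrm{OPT}+\frac{n+\Xi}\eta\Big).$$
Choosing $\eta=\sqrt{(n+\Xi)/\mathrm{OPT}}$ proves the first claim.

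For i.i.d. logins, $N_u(2^{-k}T)$ is hypergeometric given $N_u$. Its variance is at most $\mu_{u,k}$, and its mean is within $\min\{1,\mu_{u,k}\}$ of $\mu_{u,k}$. Thus $\mathbb EX_k\le4n$ and $\mathbb E\,\Xi\le10n$. The second claim follows by Cauchy–Schwarz. ∎

### B.3 Proof of Theorem 3

Since $n\ge2c_0$, taking $c_0$ large makes both $n$ and $T/n$ large. In all the instances below, every girl likes every boy. Boys are either *active* or like nobody.

**The terms $Cn$ and $\Delta$.** Take integers $K\le n$ and $d$ with $196\le d\le\min\{K/8,\,T/n\}$. Form $K$ disjoint groups of $h=\lfloor n/K\rfloor$ girls, and let $j=\lceil d/h\rceil$.

There are $m=\lfloor n/2\rfloor$ active boys. Each likes exactly the girls in $j$ groups, chosen uniformly and independently of the other boys. Each active boy logs in with probability $d/T$ per round, and one inactive boy takes the remaining probability. Girls log in uniformly.

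Given the logins, an active boy $b$ is shown girls from at most $N_b$ groups. By symmetry, at most $N_bj/K$ of these groups are liked in expectation. Each liked group yields at most $\min\{h,N_b\}$ matches.

- If $j=1$, his expected number of matches is at most $\mathbb EN_b^2/K\le2d^2/K$.
- If $j>1$, then $jh\le2d$, and it is at most $hdj/K\le2d^2/K$.

Thus $\mathbb EM_T\le md/4$.

To bound $\mathrm{OPT}$, give mass $d/(jh)\le1$ to every mutually liked pair. Each active boy has load $d$. Since $hK\ge n/2$, each girl's load has mean and variance at most $d$. Moreover, $\mathbb E(d-N_u)_+\le\sqrt d$ for all girls and active boys. Removing the load in excess of each $N_u$ and using integrality gives
$$\mathbb E\,\mathrm{OPT}\ge md-m\sqrt d-2n\sqrt d\ge md/2 .$$
So the expected regret is at least $md/4=\Omega(nd)$, and some fixed choice of preferences attains this bound.

We apply the construction twice.

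- Take $K=\min\{C-1,n\}$ and $d=\lfloor\min\{K/8,T/n\}\rfloor$. Each matrix has at most $C$ distinct columns, and the regret is $\Omega(\min\{T,Cn\})$.
- Take $K=n$ and $d=\lfloor\min\{n/8,T/n,\Delta/n\}\rfloor$. The boys' matrix has $md\le\Delta$ nonzero entries, and the regret is $\Omega(\min\{T,\Delta\})$.

If either choice gives $d<196$, the corresponding term is $O(n)$ and is dominated by the next bound.

**The term $\sqrt{nT}$.** Let $d=T/n$, $D=\lceil d\rceil$, $k=\lceil\sqrt d\rceil$, $m=\lfloor n/4\rfloor$ and $\beta=1/40$. Boys log in uniformly, and $m$ of them are active.

Take disjoint sets $G_1$ of $D$ girls and $G_2$ of $k$ girls. Each girl in $G_1$ logs in with probability $2m/T$, and each girl in $G_2$ with probability $\beta m/T$. One further girl takes the remaining probability. Active boys like exactly $G_1\cup G_2$, so $\Delta(2)=0$.

Let $\mathcal E$ be the event that all of the following hold:

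- every girl in $G_1$ logs in at least $m$ times;
- every girl in $G_2$ logs in at most $2\beta m$ times;
- at least $2\beta m$ active boys have $N_b\ge D+k$.

For large $c_0$, the central limit theorem gives $\Pr(N_b\ge D+k)\ge4\beta$. These events are pairwise negatively correlated. The Chebyshev and Chernoff bounds therefore give $\Pr(\mathcal E^c)=O(1/n)$.

Let $N_2$ be the total number of logins from $G_2$. On $\mathcal E$, each active boy can be paired with $\min\{N_b,D\}$ girls of $G_1$. The boys with $N_b\ge D+k$ can also absorb all the logins from $G_2$. Hence
$$\mathrm{OPT}\ge\sum_{b\text{ active}}\min\{N_b,D\}+N_2 .$$

Call a login from $G_2$ *fresh* if it shows an active boy whom that girl has not seen before. Call it *wasted* unless it is fresh and that boy has $N_b>D$. Let $Z$ be the number of wasted logins.

An active boy with $N_b\le D$ obtains at most $N_b$ matches. Any other active boy obtains at most $D$, plus the number of fresh logins that showed him. Therefore
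$$M_T\le\sum_{b\text{ active}}\min\{N_b,D\}+N_2-Z,$$
and the regret is at least $Z\mathbf 1_{\mathcal E}$.

Let $\gamma=2/\sqrt\beta$, and say that $b$ is *ahead* at round $t$ if $N_b(t)-t/n\ge\gamma\sqrt d$. By Kolmogorov's inequality, a given boy is ahead at some $t\le T/2$ with probability at most $1/(2\gamma^2)=\beta/8$. Each boy appears in at most $k$ fresh logins. So in expectation at most $\beta mk/8$ fresh logins in the first half show a boy who is ahead. The first half contains at least $\beta mk/3$ logins from $G_2$ in expectation.

If a boy is not ahead when he is shown at a round $t\le T/2$, the conditional probability that $N_b\le D$ is at least
$$\Pr\Big(\mathrm{Bin}(T-t,1/n)\le\tfrac{T-t}n-\gamma\sqrt d\Big).$$
For large $c_0$, the central limit theorem bounds this below by an absolute constant $c_1\in(0,1)$. Logins that are not fresh are always wasted. Hence $\mathbb EZ\ge c_1\beta mk(1/3-1/8)$.

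Finally, $\mathbb E[Z\mathbf 1_{\mathcal E^c}]\le\sqrt{\mathbb EN_2^2\,\Pr(\mathcal E^c)}=O(mk/\sqrt n)$. The expected regret is therefore $\Omega(mk)=\Omega(\sqrt{nT})$. Taking the worst of the three instances proves the theorem. ∎

### B.4 Proof of Theorem 4

If $\eta T<1$, the claim follows from $A^*\le T$. We may thus assume $\eta T\le t_0\le2\eta T$, and ignore users with $\lambda_u=0$. Conditioning on the logins and applying Theorem 1 gives $\mathbb E[Q+W]=O(\Gamma)$.

**The value of the program.** Let $x_e^*(t)$ be the probability that the hindsight-optimal schedule has uncovered $e$ by round $t$. This deterministic vector satisfies the constraints of (1) with $\lambda$ in place of $\hat\lambda$, and has value $A^*$ under $w$. Put
$$v_u=\frac1T\sum_t\sum_{e\ni u}w_ex_e^*(t),\qquad a_u=\min\{1,\hat\lambda_u/\lambda_u\}.$$
Then $v_u\le\lambda_uT$ and $\sum_uv_u=2A^*$.

The vector $a_ba_gx^*_{\{b,g\}}(t)$, restricted to pairs within $R$, is feasible for (1). So the optimal value $\hat A$ of (1) satisfies
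$$\hat A\ge A^*-W-\sum_uv_u(1-a_u)-\sum_{u\notin R}v_ua_u .$$
For $u\notin R$ we have $v_ua_u\le\hat\lambda_uT\le Q_u/\eta$. For every $u$,
$$v_u\,\mathbb E[1-a_u]\le\frac{v_u}{\sqrt{\lambda_ut_0}}\le\eta v_u+\frac{v_u}{4\eta\lambda_ut_0}\le\eta v_u+\frac1{4\eta^2}.$$
Hence
$$\mathbb E\hat A\ge(1-2\eta)A^*-O(\Gamma/\eta+n/\eta^2). \tag{9}$$

**Meeting the deadlines.** Fix $t\le T-2t_0$ and a user $u$. Let $D$ count her pairs with deadline at most $t$, and let $N'$ count her logins in $(t_0,\,t+2t_0]$. At round $t+2t_0$, at most $(D-N')_+$ of these pairs remain unshown to her.

Let $\bar D\le\hat\lambda_ut$ be the conditional mean of $D$ given the first $t_0$ rounds. Then $D-N'\le Z-\lambda_ut_0$, where
$$Z=(D-\bar D)+(\hat\lambda_u-\lambda_u)t-(N'-\mathbb EN').$$
The three terms are centered and uncorrelated, so
$$\mathbb EZ^2\le\lambda_ut+\frac{\lambda_ut^2}{t_0}+\lambda_u(t+t_0)\le\frac{3\lambda_uT^2}{t_0}.$$
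Using $(z-a)_+\le z^2/(4a)$ with $a=\lambda_ut_0$, we get $\mathbb E(D-N')_+\le1/\eta^2$.

Write $V(t)=\sum_e\hat w_e\hat x_e(t)$. Summing over the users,
$$\mathbb EM_{t+2t_0}\ge\mathbb EV(t)-\mathbb EW-2n/\eta^2 .$$
The function $V$ is nondecreasing. Also $V(T)\le2\hat A$, because $(t/T)\,\hat x_e(T)$ is feasible for (1). Summing over $t\le T-2t_0$ and dividing by $T$ gives
$$\mathbb EA\ge\mathbb E\Big[\hat A-\frac{2t_0}TV(T)\Big]-\mathbb EW-\frac{2n}{\eta^2}\ge(1-8\eta)\,\mathbb E\hat A-\mathbb EW-\frac{2n}{\eta^2}.$$
Substituting (9) completes the proof. ∎
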